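\documentclass[preprint,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\def\R{\mathbb R}
\def\shi{{\cal I}}
\def\sha{{\cal A}}
\def\ve{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}

\title{Sharp growth of pointwise derivative bounds for parabolic Neumann problems with time-dependent diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Neumann problem for $V_t=\frac12a^2(t,x)\Delta V$ on the unit cube of $\R^n$, with Lipschitz initial data. The scalar coefficient satisfies $1\le a\le\kappa$ and is $L$-Lipschitz in $x$, with $L\ge2$. We find the order of the best constant in pointwise bounds on the first derivatives at a fixed positive time.
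For $n\ge2$ there is a critical ratio $\kappa_n$, given by the zeros of two confluent hypergeometric functions. For $\kappa\le\kappa_n$ the best gradient bound has order $(\kappa_n-\kappa+1/\log L)^{-1/2}$. Thus a bound independent of $L$ exists if and only if $\kappa<\kappa_n$, and the loss at the threshold is $\sqrt{\log L}$.
For $n\ge1$ and $\kappa>1$, the best constant in a bound on the normal derivative by the distance to a face has order $L^{2-p}$, where $p=p_n(\kappa)\in\,]0,2[$ is determined by the anomalous exponent of the Barenblatt equation. This measures how far Ciccarella's pointwise bound, proved for $n=1$ and time-independent diffusion, can be extended.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Fix $n\ge1$, let $\shi=\,]0,1[^n$, and write $d_i(x)=\min\{x_i,1-x_i\}$. We study the problem
\begin{align}
V_t&=\tfrac12a^2(t,x)\Delta V+b(t,x)\cdot\nabla V+h(t,x), && t>0,\ x\in\shi,\label{pde}\\
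\partial_iV(t,x)&=0, && t>0,\ x_i\in\{0,1\},\label{neu}\\
V(0,x)&=g(x), && x\in\shi,\label{ini}
\end{align}
where $a$ is scalar and $1\le a\le\kappa$. The notion of solution is given in Section \ref{Sec:2}.

\begin{rem}
A cube of another size and a diffusion $\sigma a$ with $c_a^d\le a\le c_a^u$ reduce to this case by rescaling space and time. Then $\kappa=c_a^u/c_a^d$.
\end{rem}

For $n=1$, Ciccarella \cite{Ci} gives a bound of the form $|V_x(t,x)|\le Q(t)\,d_1(x)$. The function $Q$ is explicit, and involves $\kappa$ and derivatives of the data. The drift may depend on time in that work, but the diffusion may not. Extensions to several dimensions are announced there. We ask what such a bound must cost when the diffusion depends on time, and when the derivatives of $a$ can be removed from it.

Fix $T>0$. For $\beta\in[0,1]$ and $L\in[2,\infty]$, let $K_\beta(\kappa,L)$ be the least constant such that
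\begin{equation}\label{Kdef}
|\partial_iV(T,x)|\le K_\beta(\kappa,L)\,\|\nabla g\|_\infty\,d_i(x)^\beta\qquad\text{for all $i$ and a.e. }x\in\shi,
\end{equation}
whenever $b=h=0$, $1\le a\le\kappa$, and $a$ is $L$-Lipschitz in $x$. When $L=\infty$ no continuity is required. The case $\beta=1$ is the form of the bound in \cite{Ci}, and $\beta=0$ is a plain gradient bound.

Let $M$ and $U$ be the confluent hypergeometric functions of Kummer and Tricomi, and let $p_*=\max\{0,2-n\}$. For $q\in\,]p_*,2[$, denote by $R_q$ and $S_q$ the positive zeros of
\[
\rho\mapsto M\left(-\tfrac q2,\tfrac n2,\tfrac{\rho^2}2\right)\qquad\text{and}\qquad \rho\mapsto U\left(-\tfrac q2,\tfrac n2,\tfrac{\rho^2}2\right).
\]
By Lemma \ref{zeros}, $k(q):=R_q/S_q$ is a decreasing bijection from $]p_*,2[$ onto $]1,\infty[$. We set
\begin{equation}\label{pdef}
p=p_n(\kappa):=k^{-1}(\kappa),\qquad\qquad \kappa_n:=k(1)\quad(n\ge2).
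\end{equation}
Numerically, $\kappa_2\approx2.84$ and $\kappa_3\approx2.12$. For $n=1$ we always have $p>1$.

The proofs have three main steps.
\begin{enumerate}[(1)]
\item Since $a$ is scalar, $\Delta V$ solves a Fokker--Planck equation. Testing it against Barenblatt's self-similar solution shows that the length scale $r$ contributes at most $Cr^{p-1}$ to $\nabla V$. For $p=1$, adding these contributions would give $\log L$.
\item The coefficient that is extremal in (1) is radial, and creates no gradient at the centre. A departure from it of size $\ve$ creates a gradient of relative size $\ve$, and dissipates a fraction $\ve^2$ of the quantity controlled in (1). We turn this into an estimate in which the \emph{squares} of the contributions add.
\item For the lower bounds we smooth self-similar functions by convolution, and define the coefficient by $a^2=2V_t/\Delta V$. Near $\kappa_n$ we first add a dipole term, which is almost resonant with the linear functions.
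\end{enumerate}

The main result describes the gradient bound up to and at the threshold.

\begin{thm}\label{critical}
Let $n\ge2$. There are $c,C>0$, depending only on $n$ and $T$, such that for $1\le\kappa\le\kappa_n$ and $2\le L\le\infty$,
\begin{equation}
c\left(\kappa_n-\kappa+\frac1{\log L}\right)^{-1/2}\le K_0(\kappa,L)\le C\left(\kappa_n-\kappa+\frac1{\log L}\right)^{-1/2}.
\end{equation}
In particular, $K_0(\kappa,\infty)<\infty$ if and only if $\kappa<\kappa_n$.
\end{thm}

For fixed $\kappa>1$, all other cases follow a power law.

\begin{thm}\label{power}
Let $n\ge1$, $\kappa>1$, $p=p_n(\kappa)$ and $\beta\in[0,1]$, with $(p,\beta)\ne(1,0)$. There are $c,C>0$, depending only on $n,T,\kappa,\beta$, such that for $2\le L<\infty$,
\begin{equation}
c\,L^{(1+\beta-p)_+}\le K_\beta(\kappa,L)\le C\,L^{(1+\beta-p)_+}.
\end{equation}
\end{thm}

The lower bounds hold already for smooth coefficients, and for initial data that are cosine polynomials of bounded degree. In one dimension, therefore, the factor $d_1(x)$ of \cite{Ci} can be kept for time-dependent diffusions only at the price $L^{2-p}$. The best power available with a constant independent of $L$ is $d_1(x)^{p-1}$. When $p>1$, Corollary \ref{longtime} proves the latter bound with bounded drift and source, uniformly for $t\ge T$.

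These examples do not contradict \cite{Ci}, because their diffusion depends on time. If $n=1$, $b=h=0$ and $a=a(x)$, the maximum principle for $V_t$ gives $|V_{xx}|\le\kappa^2\|g''\|_\infty$ for smooth compatible data, whatever $L$ is. Time dependence is natural in the control problems that motivate \cite{Ci}: it appears as soon as a feedback acts on the volatility over a finite horizon. Unlike \cite{Ci}, we determine orders of magnitude and do not compute $c$ and $C$.

Gradient bounds for constant diffusion and bounded drift are proved in \cite{LB}, and for continuous diffusion matrices under Dini-type conditions in \cite{PP}. In one dimension, the size of the gradient can be bounded without any regularity of the diffusion; see \cite{AC}. For measurable diffusion matrices, solutions are H\"older continuous \cite{KS}, but the exponent can be arbitrarily small \cite{Sa}. Counterexamples to Sobolev estimates for $V_t=a(t,x)V_{xx}$ are given in \cite{Kr} and, recently, in \cite{DL}.

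The closest earlier examples come from a nonlinear problem. Caffarelli and Stefanelli \cite{CS} constructed radial self-similar solutions, of homogeneity less than $2$, of a heat equation whose diffusivity depends on the sign of the solution. Kriventsov and Soria-Carro \cite{KSC} showed that solutions of that equation can fail to be Lipschitz in space when the ratio of the diffusivities is large enough. The profile $F$ of Section \ref{Sec:3} is that of \cite{CS}, for a general ratio.

The function $\Theta$ of Section \ref{Sec:3} is the anomalous solution of the Barenblatt equation studied by Kamin, Peletier and V\'azquez \cite{KPV}. Our formula for it is a variant of the Appell-type transform in \cite[Section 4]{CS}. Its exponent is known to govern small ball probabilities of controlled martingales \cite{Mc,AT,AZ}, and step (1) above applies that comparison argument to $|\Delta V|$. The estimate in step (2) and the non-radial examples in step (3) are the main new ingredients. We know of no published matching bounds in $L$, and of no published description of the behaviour at the threshold.

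Section \ref{Sec:2} contains the hypotheses, and Section \ref{Sec:3} the self-similar profiles. The local upper bound is proved in Section \ref{Sec:4}, and the examples are built in Section \ref{Sec:5}. In Section \ref{Sec:6} we return to the Neumann problem and prove the two theorems. Two energy estimates are proved in the Appendix.

\section{Hypotheses and energy estimates}\label{Sec:2}

\begin{hyp}\label{hyp}
The functions $a,b,h$ are bounded and measurable, $1\le a\le\kappa$, and $g$ is Lipschitz.
\end{hyp}

We extend all functions to $\R^n$ so that they are even and $2$-periodic in each variable, except that $b_i$ is odd in $x_i$. Let $\mathbb T=(\R/2\mathbb Z)^n$. A \emph{solution} of \eqref{pde}--\eqref{ini} is a function whose extension has $V,V_t,\nabla V,D^2V\in L^2(]0,t[\,\times\mathbb T)$ for every $t$, satisfies \eqref{pde} almost everywhere, and satisfies \eqref{ini}. The symmetry encodes \eqref{neu}. Classical solutions are included.

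\begin{lem}\label{exist}
Under Hypothesis \ref{hyp} there is a unique solution $V$. If $V^j$ are the smooth solutions obtained by mollifying the extended data, then $V^j(t)\to V(t)$ in $H^1(\mathbb T)$ for every $t$.
\end{lem}

Mollification with an even kernel preserves the symmetries, the bounds and the Lipschitz constants. It is therefore enough to prove upper bounds for smooth data. For the same reason, $K_\beta(\kappa,L)$ does not change if only smooth data are allowed.

Let $B_\rho$ be the ball of radius $\rho$ centred at $0$, and let $Q=[-2,0]\times\bar B_5$.

\begin{lem}\label{energy}
Let $1\le a\le\kappa$, and let $V$ be a smooth solution of $V_t=\frac12a^2\Delta V$ in $Q$ with $|V|\le1$. Then
\[
\int_{-1}^0\int_{B_4}\left(|\nabla V|^2+|\Delta V|^2\right)dx\,dt\le C(n,\kappa).
\]
\end{lem}

From now on $\kappa>1$ and $p=p_n(\kappa)$, unless stated otherwise. Constants may depend on $n,\kappa,T,\beta$, and $\asymp$ denotes two-sided bounds with such constants. For a kernel $\gamma$ we write $\gamma_r(x)=r^{-n}\gamma(x/r)$.

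\section{Self-similar profiles and the critical ratio}\label{Sec:3}

For $q\in\R$ and an integer $N\ge1$, set
\[
\phi_{q,N}(\rho)=M\left(-\tfrac q2,\tfrac N2,\tfrac{\rho^2}2\right),\qquad \psi_{q,N}(\rho)=2^{q/2}\,U\left(-\tfrac q2,\tfrac N2,\tfrac{\rho^2}2\right).
\]
We omit $N$ when $N=n$. We recall the following facts from \cite[Sections 13.2--13.4 and 13.7]{NIST}. Both functions are analytic in $(q,\rho)$ for $\rho>0$, equal $1$ when $q=0$, and solve
\begin{equation}\label{ode}
f''+\frac{N-1}\rho f'=\rho f'-qf.
\end{equation}
Moreover $\psi_{q,N}(\rho)\sim\rho^q$ as $\rho\to\infty$, and
\begin{equation}\label{contig}
\rho\phi_{q,N}'-q\phi_{q,N}=-q\,\phi_{q-2,N},\qquad
\rho\psi_{q,N}'-q\psi_{q,N}=q(q+N-2)\,\psi_{q-2,N}.
\end{equation}
For $q<0$ we have $\phi_{q,N}\ge1$ and
\begin{equation}\label{intrep}
\psi_{q,N}(\rho)=\frac{\rho^q}{\Gamma(-q/2)}\int_0^\infty e^{-u}u^{-q/2-1}\left(1+\frac{2u}{\rho^2}\right)^{(N+q)/2-1}du.
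\end{equation}
Thus $\psi_{q,N}\asymp\rho^q$ away from $\rho=0$, locally uniformly in $q<0$.

\begin{lem}\label{zeros}
For $q\in\,]p_*,2[$, each of $\phi_q$ and $\psi_q$ has exactly one positive zero, and it is simple. The function $k(q)=R_q/S_q$ is smooth, satisfies $k'<0$, and maps $]p_*,2[$ onto $]1,\infty[$.
\end{lem}

\begin{proof}
By \eqref{contig}, $\rho^{-q}\phi_q$ has negative derivative and $\rho^{-q}\psi_q$ has positive derivative. The power series gives $\phi_q(0)=1$ and $\phi_q\le1-q\rho^2/(2n)$. The function $\psi_q$ is positive at infinity. Near $0$, by \cite[Section 13.2(iii)]{NIST}, it has the sign of $\Gamma(-q/2)$ if $n\ge2$, and of $\Gamma((1-q)/2)$ if $n=1$. This sign is negative. The first assertion and the smoothness of $k$ follow.

Let $w=\rho^{n-1}e^{-\rho^2/2}$, and let $f_q$ be either family. By \eqref{ode},
\[
\big(w(f_q'f_{\tilde q}-f_{\tilde q}'f_q)\big)'=(\tilde q-q)\,wf_qf_{\tilde q}.
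\]
Integrate over $]0,R_q[$ for $\phi$ and over $]S_q,\infty[$ for $\psi$, divide by $\tilde q-q$, and let $\tilde q\to q$. Dominated convergence applies because $\rho^{-\tilde q}\psi_{\tilde q}$ increases to $1$. We obtain
\[
(w\phi_q'\,\partial_q\phi_q)(R_q)=\int_0^{R_q}w\phi_q^2,\qquad
(w\psi_q'\,\partial_q\psi_q)(S_q)=-\int_{S_q}^\infty w\psi_q^2.
\]
Hence $dR_q/dq<0<dS_q/dq$, and $k'<0$.

Since $\phi_2=1-\rho^2/n$ and $\psi_2=\rho^2-n$, we have $k(q)\to1$ as $q\uparrow2$. If $n\ge2$, then $\phi_0=1$ forces $R_q\to\infty$ as $q\downarrow0$. If $n=1$, then $\psi_1=\rho$ forces $S_q\to0$ as $q\downarrow1$.
\end{proof}

Write $R=R_p=\kappa S_p$ and $\mu=n-2+p>0$. For $z\in\R^n$, define
\begin{equation}\label{Fdef}
a_*(z)=\begin{cases}1,&|z|<R,\\ \kappa,&|z|\ge R,\end{cases}\qquad
F(z)=\begin{cases}-\phi_p(|z|),&|z|<R,\\ c_*\psi_p(|z|/\kappa),&|z|\ge R,\end{cases}
\end{equation}
where $c_*>0$ is chosen so that $F\in C^1$. Let $E=z\cdot\nabla F-pF$. By \eqref{ode}--\eqref{intrep},
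\begin{equation}\label{Feq}
a_*^2\Delta F=E\asymp(1+|z|)^{p-2}.
\end{equation}
The function $F$ is negative in $B_R$ and positive outside $\bar B_R$, and
\begin{equation}\label{Fsize}
|F(z)|\asymp\min\big\{\big||z|-R\big|,1\big\}(1+|z|)^p,\qquad|\nabla F(z)|\le C(1+|z|)^{p-1}.
\end{equation}
The constants here are uniform for $p$ in compact subsets of $]p_*,2[$. Finally, set
\[
\omega(z)=\exp\left(-\int_0^{|z|}\frac{\rho\,d\rho}{a_*^2(\rho)}\right),\qquad d\nu=\frac{\omega}{a_*^2}\,dz,\qquad
\Theta(s,x)=s^{-\mu/2}(E\omega)\left(\frac x{\sqrt s}\right)>0.
\]

\begin{lem}\label{adjoint}
\begin{enumerate}[(1)]
\item For $s>0$, the derivatives $\Theta_s$ and $D^2\Theta$ are locally bounded. If $1\le a\le\kappa$ and $z=x/\sqrt s$, then almost everywhere
\begin{equation}\label{defect}
2\Theta_s-a^2\Delta\Theta=\mu p\,s^{-\mu/2-1}\,|a^2-a_*^2(z)|\,|F(z)|\,\frac{\omega(z)}{a_*^2(z)}.
\end{equation}
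\item For $v\in C_c^\infty(\R^n)$,
\begin{equation}\label{dipoleid}
\int\left(a_*^2\Delta v-z\cdot\nabla v+v\right)z\,d\nu=0.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We use the identities $\nabla\omega=-z\omega/a_*^2$ and $a_*^2\operatorname{div}(\omega\nabla v)=\omega(a_*^2\Delta v-z\cdot\nabla v)$.

\textit{Item (1).} In the radial variable, \eqref{Feq} gives $E'=\rho F''+(1-p)F'=\rho E/a_*^2-\mu F'$. Therefore $\nabla(E\omega)=-\mu\omega\nabla F$, which is Lipschitz. It follows that
\[
a_*^2\Delta(E\omega)=\mu pF\omega=-\mu E\omega-z\cdot\nabla(E\omega).
\]
That is, $2\Theta_s=a_*^2\Delta\Theta=\mu p\,s^{-\mu/2-1}F\omega$. Since $(a_*^2-a^2)F\ge0$, \eqref{defect} follows.

\textit{Item (2).} Two integrations by parts give $\int z_i\operatorname{div}(\omega\nabla v)\,dz=\int v\,\partial_i\omega\,dz=-\int vz_i\,d\nu$.
\end{proof}

\section{A local bound on the gradient}\label{Sec:4}

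For $0<r\le1$, define
\begin{equation}
\Omega(r)=\left(1+\int_r^1\rho^{2p-3}\,d\rho\right)^{1/2}.
\end{equation}
Direct computation gives
\begin{equation}\label{Om1}
r^{p-1}\le\sqrt2\,\Omega(r),\qquad\lambda^{p-1}\Omega(r/\lambda)\le\sqrt3\,\Omega(r)\quad(r\le\lambda\le1),
\end{equation}
and
\begin{equation}\label{Om2}
\Omega(r)\asymp r^{p-1}\ \text{ if }p<1,\qquad \Omega(r)^2\le1+\min\left\{\log\frac1r,\frac1{2p-2}\right\}\ \text{ if }p\ge1.
\end{equation}
Fix a smooth radial probability density $\gamma$ supported in $B_1$, and write $f^r=f*\gamma_r$.

\begin{prop}\label{local}
Let $a$ be smooth with $1\le a\le\kappa$. Let $V$ be a smooth solution of $V_t=\frac12a^2\Delta V$ in $Q$ with $|V|\le1$, and let $f=V(0,\cdot)$. Then, for $0<r\le1$,
\begin{equation}\label{localeq}
|f(0)-f^r(0)|\le Cr^p,\qquad|\nabla f^r(0)|\le C\Omega(r),\qquad|D^2f^r(0)|\le Cr^{p-2}.
\end{equation}
If $n\ge2$ and $1\le p\le3/2$, the constant depends only on $n$.
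\end{prop}

\begin{proof}
Fix $r$. We use the backward time $s=r^2-t$ and the variable $z=x/\sqrt s$. The functions $a_*$, $F$ and $\omega$ are evaluated at $z$. Let $\chi=\chi(x)$ be a smooth radial cutoff, with $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_2$.

\smallskip
\textit{Step 1: an almost monotone quantity.}
Let $m=|\Delta V|$. We have $2(\Delta V)_s=-\Delta(a^2\Delta V)$. Kato's inequality $\Delta|u|\ge\operatorname{sgn}(u)\Delta u$ \cite{Ka}, applied to $u=a^2\Delta V$, gives $2m_s\ge-\Delta(a^2m)$ in distributions. Hence
\begin{equation}\label{kato}
\frac d{ds}\int m\varphi\,dx\ge\int m\left(\varphi_s-\tfrac12a^2\Delta\varphi\right)dx
\end{equation}
for every $\varphi\ge0$ that is compactly supported in $x$ and has bounded $\varphi_s$ and $D^2\varphi$. Set
\[
J(s)=\int\chi m\,\Theta\,dx,\qquad {\cal D}(s)=s^{-p/2}\int\chi m\,|a^2-a_*^2|\,|F|\,d\nu.
\]
By the Gaussian decay of $\omega$, both $\Theta$ and $\nabla\Theta$ are bounded for $1\le|x|\le2$ and $0<s\le2$. Thus \eqref{kato} and \eqref{defect} give
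\[
J'(s)\ge\frac{\mu p}2\,{\cal D}(s)-C\int_{B_2}m\,dx.
\]
By Lemma \ref{energy}, the last integral has bounded integral over $s\in[r^2,r^2+1]$. In particular, $J(s_1)\le C$ for some $s_1\in[r^2+\frac12,r^2+1]$. Integrating, we obtain
\begin{equation}\label{budget}
\sup_{r^2\le s\le s_1}J(s)+\int_{r^2}^{s_1}{\cal D}(s)\,ds\le C.
\end{equation}
We evaluate $J$ at $s=r^2$. The same argument can be centred at any $x_0\in B_2$, so
\begin{equation}\label{morrey}
\int_{x_0+B_r}|\Delta f|\,dx\le Cr^{n-2+p},\qquad x_0\in B_2,\quad0<r\le1.
\end{equation}

\smallskip
\textit{Step 2: the first and third bounds.}
Let $\tilde\gamma$ be the smooth radial function supported in $B_1$ with $\nabla\tilde\gamma=-x\gamma$. Then $\partial_rf^r=r\,\tilde\gamma_r*\Delta f$. By \eqref{morrey}, $|D^j\partial_rf^r|\le Cr^{p-1-j}$ on $B_2$ for $j=0,1,2$. We integrate over $]0,r[$ when $j=0$, and over $]r,1[$ when $j=2$. This gives
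\begin{equation}\label{twobounds}
|f-f^r|\le Cr^p,\qquad|D^2f^r|\le Cr^{p-2}\qquad\text{on }B_2.
\end{equation}
If $p<1$, the case $j=1$ gives $|\nabla f^r|\le Cr^{p-1}$, and the proof is complete.

Assume from now on that $p\ge1$. Let $s_2=\min\{\frac12,\frac1{4R^2}\}$. We may assume $r^2<s_2$, since always $|\nabla f^r(0)|\le C/r$. For the integers $l\ge0$ with $2^{-l}\ge r$, put
\[
I_l=[r^2,s_2]\cap[4^{-l-1},4^{-l}],\qquad w_l=2^{-l(p-1)},\qquad {\cal D}_l=\int_{I_l}{\cal D}(s)\,ds.
\]
By \eqref{budget} and the definition of $\Omega$,
\begin{equation}\label{sums}
\sum_l{\cal D}_l\le C,\qquad\sum_lw_l^2\le C\Omega(r)^2.
\end{equation}

\smallskip
\textit{Step 3: the mass near the interface.}
The weight $|F|$ in ${\cal D}$ vanishes on $|z|=R$, so we need a separate estimate there. For $0<\delta\le R/2$, let $\Sigma_\delta=\{z:||z|-R|<\delta\}$. We claim that
\begin{equation}\label{shell}
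\int_{I_l}s^{-p/2}\int_{\Sigma_\delta}m\,dz\,ds\le C\delta.
\end{equation}
Take $\xi\in C_c^\infty(]0,2R[)$ with $0\le\xi\le1$ and $\xi=1$ on $[R/2,3R/2]$. Let
\[
\Phi(z)=\xi(|z|)\left(2R-\sqrt{\delta^2+(|z|-R)^2}\right)\ge0.
\]
Uniformly in $\delta$, we have $\Phi+|\nabla\Phi|\le C$ and $-\Delta\Phi\ge\frac1{3\delta}1_{\Sigma_\delta}-C1_{B_{2R}}$. For $s\le s_2$, the cutoff $\chi$ equals $1$ where $|z|\le2R$. Hence
\[
s^{1-p/2}\int_{B_{2R}}m\,dz\le CJ(s)\le C.
\]
It follows that $J_\delta(s):=s^{-\mu/2}\int m\,\Phi(x/\sqrt s)\,dx$ lies in $[0,C]$. By \eqref{kato},
\[
2J_\delta'(s)\ge s^{-p/2}\int m\left(-\mu\Phi-z\cdot\nabla\Phi-a^2\Delta\Phi\right)dz\ge\frac{s^{-p/2}}{3\delta}\int_{\Sigma_\delta}m\,dz-\frac Cs.
\]
Integration over $I_l$ proves \eqref{shell}.

\smallskip
\textit{Step 4: the linear part of $V$.}
Let $v=\chi V$, and define the vector
\[
\ell(s)=s^{-1/2}\int v(s,\sqrt s\,z)\,z\,d\nu.
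\]
Differentiating and using \eqref{dipoleid}, we find $\ell'(s)=\frac12s^{-1/2}\int(2v_s+a_*^2\Delta_xv)\,z\,d\nu$. Here
\[
2v_s+a_*^2\Delta_xv=(a_*^2-a^2)\chi\Delta V+a_*^2\left(2\nabla\chi\cdot\nabla V+V\Delta\chi\right).
\]
The second term is supported in $1\le|x|\le2$, where $s^{-(n+1)/2}|z|\omega(z)\le C$. By Lemma \ref{energy}, it contributes at most $C$ to $\int_{r^2}^{s_2}|\ell'|\,ds$.

For the first term, \eqref{Fsize} and $p\ge1$ give
\[
|z|\le C\delta^{-1}|F(z)|+C1_{\Sigma_\delta}(z).
\]
On $I_l$ we use this with $\delta=\delta_l$, together with $s^{-1/2}\le w_ls^{-p/2}$ and \eqref{shell}. Since $|\ell(s_2)|\le C$, we obtain
\[
|\ell(r^2)|\le C+C\sum_lw_l\left(\frac{{\cal D}_l}{\delta_l}+\delta_l\right).
\]
Choose $\delta_l=Rw_l/(2\Omega(r))\le R/2$. Then \eqref{sums} yields $|\ell(r^2)|\le C\Omega(r)$.

\smallskip
\textit{Step 5: conclusion.}
By \eqref{twobounds}, for $rz\in B_2$,
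\[
|f(rz)-f^r(0)-rz\cdot\nabla f^r(0)|\le Cr^p(1+|z|^2).
\]
Since $\chi$ and $\nu$ are radial, this gives
\[
\ell(r^2)=\left(\frac1n\int\chi(rz)|z|^2\,d\nu\right)\nabla f^r(0)+O(r^{p-1}).
\]
The factor in parentheses is bounded below, so $|\nabla f^r(0)|\le C\Omega(r)$. For $p\ge1$ we never divided by $p-1$, and the constants of Section \ref{Sec:3} are locally uniform in $p$. This proves the last assertion.
\end{proof}

\section{Two families of examples}\label{Sec:5}

We construct classical solutions of $W_t=\frac12a^2\Delta W$ on $[-1,0]\times\R^n$ that satisfy
\begin{equation}\label{tame}
|W(t,x)|+|\nabla W(t,x)|\le\frac{\Lambda}{\sqrt{|t|}+|x|},\qquad|x|\le1,
\end{equation}
with one constant $\Lambda$ for each family.

Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, and let $\tilde\eta=(1+\sqrt{1+|z|^2})\,\eta$. Then
\begin{equation}\label{kernel}
|\nabla\eta|\le\eta,\qquad\nabla\tilde\eta=-z\eta,\qquad|\nabla\tilde\eta|\le\tilde\eta.
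\end{equation}
The ratio $(\lambda+|x-y|)/(\lambda+|x|)$ lies between $(1+|y|/\lambda)^{-1}$ and $1+|y|/\lambda$. Hence, for $0<\delta\le\lambda$ and $|\alpha|\le2$,
\begin{equation}\label{peetre}
(\lambda+|\cdot|)^\alpha*\eta_\delta\asymp(\lambda+|\cdot|)^\alpha*\tilde\eta_\delta\asymp(\lambda+|\cdot|)^\alpha.
\end{equation}

\begin{prop}\label{radial}
Let $n\ge1$ and $\kappa>1$. There are $c,\Lambda>0$ such that, for every $r\in\,]0,\frac14]$, there is a solution $W$, radial in $x$, which satisfies \eqref{tame} and
\[
1\le a\le\kappa,\qquad|\nabla a|\le\kappa/r,\qquad W(0,re_1)-W(0,0)=cr^p.
\]
\end{prop}

\begin{proof}
Let $s=r^2-t$ and $V_*(t,x)=s^{p/2}F(x/\sqrt s)$. By \eqref{Feq}, $2\partial_tV_*=a_*^2\Delta V_*$ and $\Delta V_*>0$. Put $W=V_**\eta_r$, with convolution in $x$, and
\[
a^2:=\frac{2W_t}{\Delta W}=\frac{(a_*^2\Delta V_*)*\eta_r}{(\Delta V_*)*\eta_r}\in[1,\kappa^2].
\]
By \eqref{kernel}, the logarithms of the numerator and the denominator are $r^{-1}$-Lipschitz. Thus $|\nabla a|\le\kappa/r$.

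By \eqref{Fsize} and \eqref{peetre}, $|W|\le C(\sqrt s+|x|)^p$ and $|\nabla W|\le C(\sqrt s+|x|)^{p-1}$. This gives \eqref{tame}. Finally, $W(0,x)=r^p(F*\eta)(x/r)$. The function $F*\eta$ is radial and strictly subharmonic, so $c:=(F*\eta)(e_1)-(F*\eta)(0)>0$.
\end{proof}

When $p=1$, these radial solutions have uniformly bounded gradients. The next construction breaks the symmetry.

\begin{prop}\label{dipole}
Let $n\ge2$. There are $c,\Lambda,\ve_0>0$, depending only on $n$, with the following property. For $0<\ve\le\ve_0$ and $r=\frac12e^{-1/\ve^2}$, there is a solution $W$ which satisfies \eqref{tame} and
\[
1\le a\le\kappa_n-c\ve^2,\qquad|\nabla a|\le e^{2/\ve^2},\qquad|W(0,re_1)-W(0,0)|\ge\frac{cr}\ve.
\]
\end{prop}

\begin{proof}
Let $q=1+\ve^2\le3/2$ and $k=k(q)$. By Lemma \ref{zeros},
\begin{equation}\label{slack}
1<k(3/2)\le k\le\kappa_n-c_1\ve^2
\end{equation}
for some $c_1=c_1(n)>0$. In this proof, $R,a_*,F,E$ are the objects of Section \ref{Sec:3} for the ratio $k$ and the exponent $q$. We write $\sha=z\cdot\nabla-q$, so that $\sha F=E$. Until the parameter $\theta$ is fixed in Step 3, all constants depend only on $n$.

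\smallskip
\textit{Step 1: the dipole.}
Define the continuous function
\[
j(\rho)=\frac{\phi_{\ve^2,n+2}(\rho)}{\phi_{\ve^2,n+2}(R)}\quad(\rho\le R),\qquad
j(\rho)=\frac{\psi_{\ve^2,n+2}(\rho/k)}{\psi_{\ve^2,n+2}(R/k)}\quad(\rho\ge R).
\]
Since $\phi_{0,N}=\psi_{0,N}=1$, the denominators are $1+O(\ve^2)$, and so is $j$ on $[0,R]$. By \eqref{contig} and \eqref{intrep},
\begin{equation}\label{jder}
|\rho j'-\ve^2j|\le C\ve^2(1+\rho)^{\ve^2-2},\qquad\rho\ne R.
\end{equation}
In particular $(\rho^{-\ve^2}j)'=O(\ve^2\rho^{-3})$ for $\rho>R$. Integrating from $R$, we get
\begin{equation}\label{jsize}
j(\rho)=(1+\rho)^{\ve^2}\big(1+O(\ve^2)\big),\qquad\rho\ge0.
\end{equation}
Let $G(z)=\ve^{-2}z_1j(|z|)$. Off the sphere $|z|=R$ we have $\Delta(z_1j)=z_1(j''+(n+1)j'/\rho)$. There, \eqref{ode} and \eqref{jder} give
\[
a_*^2\Delta G=\sha G=\ve^{-2}z_1(\rho j'-\ve^2j),\qquad|\sha G|\le C(1+|z|)^{q-2}.
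\]
By \eqref{jder} again, the jump of the normal derivative of $G$ across the sphere is at most $C$.

For $\theta\in\,]0,1]$, put $H=F+\theta^2\ve G$ and $Y=\sha H$. If $\ve$ is small, then by \eqref{Feq},
\begin{equation}\label{Heq}
Y\asymp(1+|z|)^{q-2},\qquad\Delta H=Y/a_*^2+\varsigma
\end{equation}
in distributions. Here $\varsigma$ is a signed measure on the sphere, with surface density at most $C\theta^2\ve$ in absolute value.

\smallskip
\textit{Step 2: absorbing the surface measure.}
Let $\delta=\theta\ve$, and set
\[
\bar H=H*\eta_\delta,\qquad Y_-=(Y1_{B_R})*\eta_\delta,\qquad Y_+=(Y1_{B_R^c})*\eta_\delta,\qquad\bar Y=Y_-+Y_+.
\]
By \eqref{kernel}, $\eta_\delta$ changes by a factor of at most $e$ over a distance $\delta$. Hence the integral of $\eta_\delta(z-\cdot)$ over the sphere is at most $C/\delta$ times its integral over either adjacent shell of width $\delta$. On these shells $Y$ is bounded below. Therefore, at every point,
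\begin{equation}\label{absorb}
|\varsigma|*\eta_\delta\le C\theta\min\{Y_-,Y_+\}.
\end{equation}
Now $\Delta\bar H=Y_-+k^{-2}Y_++\varsigma*\eta_\delta$. We require that $C\theta\le1-k(3/2)^{-2}$ in \eqref{absorb}. Using $Y_-$ for the lower bound and $Y_+$ for the upper bound, we obtain
\begin{equation}\label{pinch}
k^{-2}\,\bar Y\le\Delta\bar H\le\bar Y.
\end{equation}

\smallskip
\textit{Step 3: the coefficient.}
Convolution does not commute with $\sha$, but the error has order $\delta^2$. Indeed, $y\eta_\delta(y)=-\delta^2\nabla(\tilde\eta_\delta)(y)$, so
\[
\sha\bar H(z)=\bar Y(z)+\int y\cdot\nabla H(z-y)\,\eta_\delta(y)\,dy=\bar Y(z)-\delta^2(\tilde\eta_\delta*\Delta H)(z).
\]
The shell argument of Step 2 applies to $\tilde\eta_\delta$ as well. With \eqref{Heq} and \eqref{peetre}, it gives
\begin{equation}\label{absH}
(\eta_\delta+\tilde\eta_\delta)*|\Delta H|\le C_0\bar Y.
\end{equation}
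Thus $|\sha\bar H-\bar Y|\le C_0\delta^2\bar Y$. Let $\lambda=(1-C_0\delta^2)^{-1}$, which lies in $[1,2]$ for small $\ve$, and define
\[
\bar a=\left(\lambda\,\sha\bar H/\Delta\bar H\right)^{1/2}.
\]
By \eqref{pinch}, $1\le\bar a\le k+C\theta^2\ve^2$. We now fix $\theta=\theta(n)$ small enough that \eqref{pinch} holds and $C\theta^2\le c_1/2$. Then \eqref{slack} gives $\bar a\le\kappa_n-c_1\ve^2/2$. By \eqref{kernel} and \eqref{absH}, the gradients of $\sha\bar H$ and $\Delta\bar H$ are at most $C\bar Y/\delta$. Hence $|\nabla\bar a|\le C/\ve$.

With $s=r^2-\lambda t$, define
\begin{equation}\label{Wdef}
W(t,x)=s^{q/2}\bar H\left(\frac x{\sqrt s}\right)-\frac{\theta^2}\ve\,x_1,\qquad a(t,x)=\bar a\left(\frac x{\sqrt s}\right).
\end{equation}
Then $2W_t=\lambda s^{q/2-1}\sha\bar H=a^2\Delta W$. For small $\ve$, we also have $|\nabla a|\le C/(\ve r)\le e^{2/\ve^2}$.

\smallskip
\textit{Step 4: the gradient.}
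By \eqref{Fsize}, \eqref{jder} and \eqref{jsize},
\[
\nabla H(z)=(1+|z|)^{\ve^2}\left(\frac{\theta^2}\ve\,e_1+O(1)\right).
\]
The same formula holds for $\nabla\bar H$, because $(1+|z-y|)^{\ve^2}=(1+|z|)^{\ve^2}(1+O(\ve^2|y|))$. Therefore, for $-1\le t\le0$ and $|x|\le1$,
\begin{equation}\label{gradW}
\nabla W(t,x)=\frac{\theta^2}\ve\left((\sqrt s+|x|)^{\ve^2}-1\right)e_1+O(1).
\end{equation}
In particular, $|\nabla W|\le C(1+|\log(\sqrt s+|x|)|)$. Since $G$ is odd, $W(t,0)=s^{q/2}(F*\eta_\delta)(0)$, which is bounded. Integrating along rays, we find that $|W|\le C$ for $|x|\le1$. This proves \eqref{tame}.

Finally, if $t=0$ and $|x|\le r$, then $(\sqrt s+|x|)^{\ve^2}\le(2r)^{\ve^2}=e^{-1}$. For small $\ve$, \eqref{gradW} gives $\partial_1W\le-\theta^2/(2\ve)$ at these points. Integration from $0$ to $re_1$ completes the proof.
\end{proof}

\section{Sharp pointwise bounds on $|\partial_iV|$}\label{Sec:6}

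For a function $f$ on $\mathbb T$, define the seminorm
\[
[f]=\sup_{0<r\le1}\left\{r^{-p}\|f-f^r\|_\infty+\Omega(r)^{-1}\|\nabla f^r\|_\infty+r^{2-p}\|D^2f^r\|_\infty\right\}.
\]
It is lower semicontinuous under $L^2$ convergence. Comparing $f$ with $f^r$ and using \eqref{Om1}, we have, for $|y|=r\le1$,
\begin{equation}\label{diffs}
|f(x+y)-f(x)|\le C[f]\,r\,\Omega(r),\qquad|f(x+y)+f(x-y)-2f(x)|\le C[f]\,r^p.
\end{equation}

We also use the characterization of H\"older spaces by second differences; see \cite[Chapter V, Section 4]{St}. Let $0<\beta\le1$. If $f$ is continuous and its second differences are at most $A|y|^{1+\beta}$ for $|y|\le1$, then $\nabla f$ is $\beta$-H\"older with constant $C(A+\osc f)$. The case $\beta=1$ follows directly by mollification. For our symmetric functions, $\partial_if$ then vanishes where $x_i\in\{0,1\}$, so
\begin{equation}\label{zyg}
|\partial_if(x)|\le C(A+\osc f)\,d_i(x)^\beta.
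\end{equation}

In the next two lemmas, the constants depend only on $n$ and $T$ when $n\ge2$ and $1\le p\le3/2$.

\begin{lem}\label{smoothing}
Assume Hypothesis \ref{hyp}, with $b=0$, and let $0<t\le2$. For smooth data,
\begin{equation}\label{duhamel}
[V(t)]\le Ct^{-p/2}\osc g+C\int_0^t(t-s)^{-p/2}\|h(s)\|_\infty\,ds.
\end{equation}
For general data, $[V(t)]\le Ct^{-p/2}(\osc g+t\|h\|_\infty)$.
\end{lem}

\begin{proof}
Suppose first that $h=0$. Subtracting a constant and normalizing, we may assume $|V|\le\osc g=1$. Let $\lambda=\sqrt{t/2}$ and $f=V(t)$. For $r\le\lambda$, apply Proposition \ref{local} at scale $r/\lambda$ to $V(t+\lambda^2\cdot,x_0+\lambda\,\cdot)$, for each $x_0$. For $r>\lambda$, use $\|D^jf^r\|_\infty\le Cr^{-j}$. In both cases \eqref{Om1} bounds the expression defining $[f]$ by $C\lambda^{-p}$. Duhamel's formula now gives \eqref{duhamel}, and Lemma \ref{exist} gives the last statement.
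\end{proof}

\begin{lem}\label{lipschitz}
Assume that the data are smooth, $b=h=0$, $\|\nabla g\|_\infty\le1$ and $|\nabla a|\le L$, where $2\le L<\infty$. Then
\[
[V(T)]\le C,\qquad\|\nabla V(T)\|_\infty\le C\Omega(1/L),\qquad\|D^2V(T)\|_\infty\le CL^{2-p}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{smoothing} and the maximum principle, $[V(t)]\le C$ for $t\ge T/2$. Let $r=\min\{1,\sqrt T\}/L$ and $f=V(T-r^2)$. Fix $x_0$, and let $P$ be the affine Taylor polynomial of $f^r$ at $x_0$. Then $|\nabla P|\le C\Omega(r)$ and $|f-P|\le Cr^{p-2}(r^2+|x-x_0|^2)$. Since $V-P$ solves the equation, the maximum principle gives
\[
|V(t,x)-P(x)|\le Cr^{p-2}\left(r^2+|x-x_0|^2+n\kappa^2(t-T+r^2)\right),\qquad T-r^2\le t\le T.
\]

We use the interior Schauder estimate of Brandt \cite{Br}, which needs no regularity in time. It implies the following. If $u$ is a smooth solution of $u_t=\frac12a^2\Delta u$ in $[-1,0]\times\bar B_1$, with $1\le a\le\kappa$ and $|\nabla a|\le1$, then $|\nabla u(0,0)|+|D^2u(0,0)|\le C\sup|u|$.

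Since $rL\le1$, this applies to $u=(V-P)(T+r^2\cdot,x_0+r\,\cdot)$, for which $\sup|u|\le Cr^p$. We obtain $|D^2V(T,x_0)|\le Cr^{p-2}$ and $|\nabla V(T,x_0)|\le C\Omega(r)+Cr^{p-1}\le C\Omega(1/L)$.
\end{proof}

The next lemma turns the examples of Section \ref{Sec:5} into solutions of the Neumann problem without a source.

\begin{lem}\label{transfer}
Let $1\le\kappa'\le\kappa$ and $0<r\le\frac14$, and let $p$ and $\Omega$ be those associated with $\kappa$. Let $W$ be a classical solution of $W_t=\frac12a^2\Delta W$ on $[-1,0]\times\R^n$ that satisfies \eqref{tame}, with $1\le a\le\kappa'$ and $|\nabla a|\le L$.
\begin{enumerate}[(1)]
\item If $W$ is radial and $|W(0,re_1)-W(0,0)|\ge c_0r^p$, then $K_\beta(\kappa',L)\ge c\,r^{p-1-\beta}$.
\item If $|W(0,re_1)-W(0,0)|\ge c_0r\Omega(r)$, then $K_0(\kappa',L)\ge c\,\Omega(r)$.
\end{enumerate}
The constant $c>0$ depends only on $n,\kappa,T,\Lambda$ and $c_0>0$.
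\end{lem}

\begin{proof}
In Item (1), let $x_0=0$ and $\sigma=r^p$. In Item (2), let $x_0$ be the centre of $\shi$ and $\sigma=r\Omega(r)$. Put
\[
{\cal N}(f)=\sigma^{-1}|f(x_0+re_1)-f(x_0)|.
\]
By \eqref{diffs}, ${\cal N}(f)\le C[f]$ for every symmetric $f$. In Item (1) this is because $f(re_1)-f(0)$ is half of a second difference.

Let $\chi$ be a smooth radial cutoff, equal to $1$ on $B_{1/4}$ and supported in $B_{1/3}$. The function $u(t,x)=(\chi W)(t-T,x-x_0)$ solves \eqref{pde}--\eqref{neu} with the translated coefficient and $b=0$. By \eqref{tame}, its source is bounded by $C\Lambda$. Also ${\cal N}(u(T))\ge c_0$.

Let $0<\tau\le\min\{1,T\}$. Let $V$ solve the problem on $[T-\tau,T]$ with the same coefficient and no source, starting from Lipschitz data with $\|V(T-\tau)-u(T-\tau)\|_\infty\le\tau$. Lemma \ref{smoothing} gives
\[
[V(T)-u(T)]\le C(1+\Lambda)\,\tau^{1-p/2}.
\]
Since $p<2$, we can fix $\tau$, depending only on $n,\kappa,T,\Lambda,c_0$, so that ${\cal N}(V(T))\ge c_0/2$.

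By \eqref{tame}, $u(T-\tau)$ and its gradient are bounded by $C\Lambda\tau^{-1/2}$. We may therefore take for $V(T-\tau)$ a Fej\'er mean of $u(T-\tau)$, of an order depending only on $n,\Lambda,\tau$. This is a cosine polynomial of bounded degree with bounded coefficients. Set $a=1$ for $t<T-\tau$, and solve the heat equation backwards on these finitely many modes. We obtain a solution on $[0,T]$ with $b=h=0$ and $\|\nabla g\|_\infty\le C$.

Finally, integrate \eqref{Kdef} in the direction $e_1$ and use the continuity of $V(T)$. This gives $c_0\sigma/2\le CK_\beta(\kappa',L)r^{1+\beta}$ in Item (1), and $c_0\sigma/2\le CK_0(\kappa',L)r$ in Item (2).
\end{proof}

The constant $K_\beta$ is nondecreasing in $\kappa$ and in $L$. The example $a=1$, $g=\cos\pi x_1$ shows that
\begin{equation}\label{trivial}
K_\beta(\kappa,L)\ge e^{-\pi^2T/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{critical}]
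\textit{Upper bound.} By monotonicity we may assume $k(3/2)\le\kappa\le\kappa_n$, that is, $1\le p\le3/2$. In this range $p-1\asymp\kappa_n-\kappa$, by Lemma \ref{zeros}. For $L<\infty$, Lemma \ref{lipschitz} and \eqref{Om2} give
\[
K_0(\kappa,L)^2\le C\left(1+\min\left\{\log L,\frac1{\kappa_n-\kappa}\right\}\right)\le\frac C{\kappa_n-\kappa+1/\log L},
\]
with $C=C(n,T)$. The case $L=\infty$ follows from Lemma \ref{exist}.

\textit{Lower bound.} Let $c$ and $\ve_0$ be as in Proposition \ref{dipole}. Apply Item (2) of Lemma \ref{transfer} to the solutions of that proposition, with $\kappa_n$ in the role of $\kappa$. Then $p=1$ and $\Omega(r)=\sqrt{\log(e/r)}\asymp1/\ve$. We obtain $c'=c'(n,T)>0$ such that
\begin{equation}\label{epslower}
K_0\left(\kappa_n-c\ve^2,\,e^{2/\ve^2}\right)\ge c'/\ve,\qquad0<\ve\le\ve_0.
\end{equation}
Given $\kappa\le\kappa_n$ and $L$, define $\ve\ge0$ by
\[
\ve^2=\max\{2,1/c\}\left(\kappa_n-\kappa+\frac1{\log L}\right).
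\]
If $0<\ve\le\ve_0$, then $\kappa\ge\kappa_n-c\ve^2$ and $L\ge e^{2/\ve^2}$, so \eqref{epslower} gives the result. If $\ve>\ve_0$, we use \eqref{trivial}. If $\ve=0$, then $\kappa=\kappa_n$ and $L=\infty$, and \eqref{epslower} shows that $K_0=\infty$. By monotonicity, $K_0(\kappa,\infty)=\infty$ for all $\kappa\ge\kappa_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
\textit{Upper bound.} If $\beta=0$, then $p\ne1$, and the bound follows from Lemma \ref{lipschitz} and \eqref{Om2}. Let $\beta>0$ and $\|\nabla g\|_\infty\le1$. By Lemma \ref{lipschitz} and \eqref{diffs}, the second differences of $V(T)$ are at most
\[
C\min\left\{|y|^p,\,L^{2-p}|y|^2\right\}\le CL^{(1+\beta-p)_+}|y|^{1+\beta},\qquad|y|\le1.
\]
We conclude by \eqref{zyg}.

\textit{Lower bound.} If $1+\beta\le p$ or $L<4\kappa$, use \eqref{trivial}. Otherwise, apply Item (1) of Lemma \ref{transfer} to the solution of Proposition \ref{radial} with $r=\kappa/L$.
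\end{proof}

We end with the full equation and large times. When $p>1$, the bound with exponent $p-1$ needs no derivatives of the coefficients, and no eigenvalue condition of the kind used in \cite{Ci}.

\begin{cor}\label{longtime}
Assume Hypothesis \ref{hyp} with $\kappa>1$. Suppose that $n=1$, or that $n\ge2$ and $\kappa<\kappa_n$. There is $C$, depending only on $n,\kappa,T$ and $\|b\|_\infty$, such that
\[
|\partial_iV(t,x)|\le C\left(\osc g+\|h\|_\infty\right)d_i(x)^{p-1},\qquad t\ge T,\quad x\in\bar\shi.
\]
The exponent $p-1$ cannot be increased, even when $b=h=0$.
\end{cor}

\begin{proof}
We may assume that the data are smooth. The Harnack inequality of Krylov and Safonov \cite{KS} gives $\sup u(t+\frac12)\le C\inf u(t+1)$ for nonnegative periodic solutions $u$ on $[t,t+1]$ with $h=0$. Here $C$ depends only on $n,\kappa,\|b\|_\infty$. For any solution $u$ without source, apply this to $\sup u(t)-u$ and to $u-\inf u(t)$. We get $\osc u(t+1)\le(1-1/C)\osc u(t)$. By Duhamel's formula,
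\[
\sup_{t\ge0}\,\osc V(t)\le CA,\qquad A:=\osc g+\|h\|_\infty.
\]

Since $p>1$, $\Omega$ is bounded, so $\|\nabla f\|_\infty\le C[f]$. Fix $t\ge T$, let $\tau=\min\{1,T\}$, and put $y(s)=[V(t-\tau+s)]$. We treat $b\cdot\nabla V+h$ as a source in \eqref{duhamel}. This gives
\[
y(s)\le CAs^{-p/2}+C\int_0^s(s-s')^{-p/2}y(s')\,ds',\qquad0<s\le\tau.
\]
The function $y$ is bounded and $p/2<1$. The singular Gronwall lemma \cite[Lemma 7.1.1]{He} therefore gives $y(\tau)\le CA$. The bound follows from \eqref{diffs} and \eqref{zyg}, and its sharpness from Theorem \ref{power}.
\end{proof}

\section{Appendix}

Both energy estimates are standard. They rely on the diffusion being scalar, which allows us to test the equation with the Laplacian of the solution.

\begin{proof}[Proof of Lemma \ref{exist}]
Let $w$ have the regularity required of a solution, and put $f=w_t-\frac12a^2\Delta w-b\cdot\nabla w$. With norms in $L^2(\mathbb T)$,
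\[
\frac d{dt}\|\nabla w\|^2=-2\int w_t\,\Delta w\le-\|\Delta w\|^2+2\|b\cdot\nabla w+f\|\,\|\Delta w\|,\qquad\frac d{dt}\|w\|^2\le2\|w\|\,\|w_t\|.
\]
Also $\|D^2w\|=\|\Delta w\|$. Young's inequality and Gronwall's lemma give, for every $t_0$,
\[
\sup_{t\le t_0}\|w(t)\|_{H^1}^2+\int_0^{t_0}\left(\|w_t\|^2+\|D^2w\|^2\right)dt\le C\left(\|w(0)\|_{H^1}^2+\int_0^{t_0}\|f\|^2\,dt\right).
\]
This proves uniqueness. It also bounds the $V^j$, and any weak limit of them is a solution $V$. Now apply the estimate to $V^j-V$, with the mollified coefficients $a^j,b^j$. The source is
\[
\tfrac12\big((a^j)^2-a^2\big)\Delta V+(b^j-b)\cdot\nabla V+h^j-h,
\]
which tends to $0$ in $L^2$ by dominated convergence. Since $g^j\to g$ in $H^1$, the convergence follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
Let $\chi(t,x)\in[0,1]$ be smooth, equal to $1$ on $[-1,0]\times B_4$, and zero near the parabolic boundary of $Q$. With norms in $L^2(Q)$, put $X=\|\chi^2\Delta V\|$ and $Z=\|\chi\nabla V\|$. The function $w=\chi^2V$ satisfies $\iint w_t\,\Delta w\le0$. Since $a\ge1$, this implies
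\[
\|\Delta w\|\le2\left\|w_t-\tfrac12a^2\Delta w\right\|\le C(1+Z),
\]
and hence $X\le C(1+Z)$. On the other hand,
\[
Z^2=\iint\left(\tfrac12V^2\Delta(\chi^2)-\chi^2V\Delta V\right)\le C(1+X).
\]
Together these give $X+Z\le C$.
\end{proof}

\end{document}
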